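\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bend}{bend}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\len}{len}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Composition without Alignment:\\ Near-Optimal Concentrated Geo-Privacy for Curves and Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under \textit{concentrated geo-privacy (CGP)}, privatizing $n$ points needs only $\sqrt n$ times the noise of privatizing one. This composition property assumes that the $i$th point of one input is compared with the $i$th point of the other. It therefore does not apply to the Fr\'echet and Hausdorff distances, whose study under CGP was left open by Liang and Yi. We show that the assumption can be removed at polylogarithmic cost. In every metric space, every $\rho$-CGP mechanism for one point yields an $\tilde O(n\rho)$-CGP mechanism for sequences of $n$ points under the Fr\'echet distance, and for sets under the Hausdorff distance, with at most three times the error. In $\R^d$ this gives error $\tilde O(\sqrt{nd/\rho})$ in polynomial time. This is optimal up to logarithmic factors, whereas pure geo-privacy needs error linear in $nd$. For the continuous Fr\'echet distance, we give a mechanism whose error is, up to logarithmic factors, the minimum over $k$ of $\sqrt{kd/\rho}$ plus the error of the best $k$-segment simplification of the input. We prove a matching lower bound near every curve. The main tool is a substitute for arc length that is stable under uniform perturbations of the curve.
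\end{abstract}

\section{Introduction}

\textit{Geo-privacy (GP)} \cite{ABCP13,CABP13} asks that nearby inputs produce similar outputs. A mechanism $M$ on a metric space $(U,\dist)$ is $\varepsilon$-GP if $\Pr[M(x)\in S]\le e^{\varepsilon\dist(x,x')}\Pr[M(x')\in S]$ for all $x,x'$ and all events $S$. Liang and Yi introduced a relaxation modeled on concentrated differential privacy \cite{BS16}.

\begin{definition}[Concentrated Geo-Privacy \cite{LY23}]
A mechanism with output distributions $\mathcal M(x)$ is $\rho$-CGP if the R\'enyi divergences satisfy
\[D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho\dist(x,x')^2\qquad\text{for all }x,x'\in U\text{ and }\alpha>1.\]
\end{definition}

Its main advantage is composition. Consider $n$-tuples of points in $\R^d$ with the distance $\dist_\infty(x,x')=\max_i\|x_i-x'_i\|$. Privatizing each point separately gives error\footnote{$\tilde O(\cdot)$ hides polylogarithmic factors in $n$, $d$ and the inverse failure probability, and for continuous curves also in $R\sqrt\rho$, where $R$ bounds the length.} $\tilde O(\sqrt{nd/\rho})$ under CGP, against $\tilde O(nd/\varepsilon)$ under GP \cite{LY23}.

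\subsection{From Tuples to Shapes}

Two recordings of one route, driven at different speeds, can be far apart in $\dist_\infty$. So can two listings of one set of places. Privacy with respect to $\dist_\infty$ promises almost nothing for such pairs. The standard distances for these data first search for the best alignment.

\begin{definition}[Hausdorff and Fr\'echet distances \cite{AG95,EM94}]
For nonempty finite sets, $\dist_H(x,x')$ is the least $r$ such that each point of either set is within $r$ of the other set. A \textit{path} is a map $x:T\to U$. It is a \textit{sequence} if $T=\{1,\dots,n\}$, and a \textit{curve} if $T=[0,1]$ and $x$ is continuous. A \textit{reparametrization} of $x$ is a path $x\circ\pi$ of the same kind, with $\pi$ nondecreasing and onto. For two sequences or two curves, $\dist_F(x,x')$ is the infimum of $\dist_\infty(x\circ\pi,x'\circ\pi')=\sup_t\dist(x(\pi(t)),x'(\pi'(t)))$ over reparametrizations with a common domain.
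\end{definition}

Both are at most $\dist_\infty$, so privacy with respect to them is a stronger requirement. The concluding section of \cite{LY23} names both as directions for further work. The basic question is whether the square-root advantage of CGP survives.

The usual methods do not answer it. Adding noise to each term of a sequence is not CGP under $\dist_F$ for any finite $\rho$, because $(a,a,b)$ and $(a,b,b)$ are at distance zero. Resampling by arc length is unstable: moving each vertex by $r$ can add $\Omega(nr)$ to the length and shift all later samples by that much. A Euclidean embedding followed by Gaussian noise is also insufficient by itself. The standard error bound is the distortion times the square root of the dimension, and both factors are at least $\sqrt n$, since these spaces contain solid cubes of $\ell_\infty^n$. Finally, the exponential mechanism satisfies pure GP, which forces error $\Omega(nd/\varepsilon)$ (Theorem~\ref{thm:lower}).

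\subsection{Our Result: Composition without Alignment}

We prove that an unknown alignment costs only logarithmic factors, for any metric space and any mechanism.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $f:U\to V$ be any map between metric spaces, let $n\ge2$ and $0<\beta<1/4$, and put $L=\log(n/\beta)$. Let $M:U\to V$ be $\rho_0$-CGP, with $\Pr[\dist(M(a),f(a))>\tau]\le(\beta/n)^C$ for all $a\in U$.
\begin{enumerate}
\item On sets $x$ of at most $n$ points, there is an $O(n\rho_0L^2)$-CGP mechanism under $\dist_H$ whose output $y$ satisfies $\dist_H(y,f(x))\le\tau$ with probability at least $1-\beta$.
\item On sequences $x$ of at most $n$ points, there is an $O(n\rho_0L^6)$-CGP mechanism under $\dist_F$ whose output $y$ satisfies $\dist_F(y,f\circ x)\le3\tau$ with probability at least $1-\beta$.
\end{enumerate}
\end{theorem}

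Ordinary composition under $\dist_\infty$ costs $n\rho_0$. Since $U$ is arbitrary, the theorem covers road networks and time-stamped locations, given a mechanism for one point. It can also be applied repeatedly, for instance to an unordered collection of trajectories.

The second part is the harder one. We equip each path with a \textit{clock}, which advances when the path makes a significant move and ignores the parametrization. The clock readings of two nearby paths may drift far apart. We construct a clock whose \textit{increments} are nonetheless stable, on all intervals at once. The mechanism draws independent random readings, reports a noisy location for each, and reveals only the order of the readings. Drift does not affect that order. Each sample therefore costs $\tilde O(\rho_0)$, and $\tilde O(n)$ samples suffice.

\subsection{Problems under the Fr\'echet and Hausdorff Distances}

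Section~\ref{sec:app} determines the error of the identity query in $\R^d$ up to logarithmic factors.
\begin{enumerate}
\item For sets and sequences of at most $n$ points, error $\tilde O(\sqrt{nd/\rho})$ is achievable in expected polynomial time. The points need not lie in a bounded region.
\item For a polygonal curve $x$, let $\err_k(x)$ be its Fr\'echet distance to the nearest polygonal curve with at most $k$ edges, and let
\[\opt(x)=\min_{k\ge1}\Big\{\err_k(x)+\sqrt{kd/\rho}\Big\}.\]
One mechanism has error $\tilde O(\opt(x))$ on every input. The number of recorded points enters only through a logarithm. In particular, $\err_k(x)\le\len(x)/k$ gives error $\tilde O\big((d\len(x)/\rho)^{1/3}+\sqrt{d/\rho}\big)$.
\item Both bounds are tight up to logarithmic factors, the second in a neighborhood of every curve.
\end{enumerate}

\subsection{Related Work}

The closest work is by Liang, Shu and Yi \cite{LSY26}, who release curves under GP and CGP and balance approximation error against noise. They use the $L^2$ distance between functions, so the parametrization is fixed. It is also fixed in the mechanisms for traces in \cite{ABCP13,CPS14,LY23}. Boedihardjo, Strohmer and Vershynin \cite{BSV24} describe the optimal error of pure metric privacy through metric entropy. Imola, Roy Chowdhury and Chaudhuri \cite{IRC24} study privacy under the earth mover distance, where the mass of each point is part of the input. We know of no earlier mechanism with error $o(n)$ for $n$-point inputs under $\dist_F$ or $\dist_H$, at fixed $d$ and $\rho$ on an unbounded domain.

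Driemel and Silvestri \cite{DS17} hash sequences under $\dist_F$ by snapping them to a random grid and deleting repetitions. The failure probabilities add over the vertices, which gives an approximation factor linear in $n$.

Several of our ingredients have earlier sources. Normalized envelopes of densities are used for pure privacy by Borgs et al.\ \cite{BCSZ18} and Fitzsimons \cite{Fit26}. The two-threshold switches in our clock are those of the Preisach model of hysteresis \cite{Pre35}. Integrating their crossing counts over all levels essentially gives the truncated variation \cite{Loc17}. We add an exponential weighting of the switch widths, which yields the stability that privacy needs. Our lower bounds use the packing method \cite{HT10,BS16}.

\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, and $z_+=\max(z,0)$. Distinct inputs may be at distance zero, and output spaces are separable. A class of paths is understood to contain all reparametrizations of its members. The output distributions of a CGP mechanism $M$ are mutually absolutely continuous, so $M(a)$ has a positive density $p_a$ with respect to one fixed measure. We write $G_\nu$ for the density of $\mathcal N(0,\nu^2I_d)$.

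\subsection{R\'enyi Divergences}

For distributions with densities $p$ and $p'$, we have $D_\alpha=\frac1{\alpha-1}\log\int p^\alpha p'^{\,1-\alpha}$.

\begin{lemma}[\cite{vEH14,BS16,LY23}]\label{lem:renyi}
The divergence $D_\alpha$ is nondecreasing in $\alpha>0$. For $\alpha>1$:
\begin{enumerate}
\item It is additive over products and does not increase under post-processing.
\item If the first marginals of two joint distributions have divergence at most $a$, and the conditional distributions always have divergence at most $b$, then the joint divergence is at most $a+b$. In particular, CGP parameters add under adaptive composition.
\item If $|\log(p/p')|\le\eta$ everywhere, then $D_\alpha\le\alpha\eta^2/2$.
\item Adding $\mathcal N(0,\nu^2I)$ to a $\Lambda$-Lipschitz query is $\Lambda^2/(2\nu^2)$-CGP.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\cite[Sections 2.5--2.6]{Ver18}}]\label{lem:subg}
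If $\Pr[|X|\ge z]\le3e^{-z^2/v^2}$ for all $z\ge0$, then $\E e^{\theta(X-\E X)}\le e^{O(\theta^2v^2)}$ for all real $\theta$.
\end{lemma}

\subsection{Polygonal Curves}

\begin{lemma}[\cite{AG95}]\label{lem:AG}
Two polygonal curves with at most $n$ edges each have reparametrizations that attain their Fr\'echet distance and are both linear on each of at most $2n$ intervals covering $[0,1]$.
\end{lemma}

Call a matrix $\Pi$ \textit{good} for a curve if it preserves the distance between every two points of the curve within a factor of $2$. For a curve with $n$ edges, the differences of such points lie in $n^2$ subspaces of dimension at most $3$. The subspace form of the Johnson--Lindenstrauss lemma therefore gives the following.

\begin{lemma}[{\cite[Lemma 5.1]{BDDW08}}]\label{lem:JL}
For some $d_0=O(\log(2n/\beta))$, a $d_0\times d$ matrix with independent uniform entries $\pm d_0^{-1/2}$ is good for any fixed curve with at most $n$ edges, with probability at least $1-\beta/10$.
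\end{lemma}

\section{Composition without Alignment}

\subsection{Envelopes and Point Sets}

The maximum of the densities $p_a$ over the input points, unlike their average, is unchanged when a point is repeated. The following lemma bounds the privacy cost of sampling from such a maximum.

\begin{lemma}\label{lem:env}
Let $F,F'$ be positive integrable functions, let $Z$ be the smaller of their integrals, and let $\mathcal P,\mathcal P'$ be the distributions proportional to them. Let $\kappa\ge1$ and $v\ge0$, and suppose that
\[\max\Big\{\int F^\alpha F'^{\,1-\alpha},\ \int F'^{\,\alpha}F^{1-\alpha}\Big\}\le Ze^{\kappa+\alpha^2v^2}\qquad\text{for all }\alpha\ge1.\]
Then $D_\alpha(\mathcal P\|\mathcal P')=O(\alpha\kappa v^2)$ for all $\alpha>1$.
\end{lemma}

\begin{proof}
We may assume $v>0$, since the case $v=0$ follows by a limit. Let $X=\log(F/F')$, and take expectations under $\mathcal P$. Since $\E e^{-X}=\int F'/\int F$,
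\begin{equation}\label{eq:renyi}
(\alpha-1)D_\alpha(\mathcal P\|\mathcal P')=\log\E e^{(\alpha-1)X}+(\alpha-1)\log\E e^{-X}.
\end{equation}

Suppose $v\le1$. The hypothesis gives $\E e^{\pm\theta X}\le e^{\kappa+4\theta^2v^2}$ for $\theta\ge1$. For $z\ge8v\sqrt\kappa$, Markov's inequality with $\theta=z/(8v^2)\ge1$ gives $\Pr[|X|\ge z]\le2e^{\kappa-z^2/(16v^2)}$. Hence $\Pr[|X|\ge z]\le3e^{-z^2/(64\kappa v^2)}$ for all $z\ge0$, the bound being trivial for smaller $z$. The right side of \eqref{eq:renyi} is unchanged when $X$ is centered. By Lemma~\ref{lem:subg}, it is $O(\kappa v^2)\big((\alpha-1)^2+(\alpha-1)\big)$, as required.

Suppose $v>1$. The right side of \eqref{eq:renyi} is at most $\kappa+\alpha^2v^2+(\alpha-1)(\kappa+v^2)$. This proves the claim for $\alpha\ge2$, and monotonicity in $\alpha$ covers $1<\alpha<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Output $m=\lceil2n\log(2n/\beta)\rceil$ independent samples from the density proportional to $F_x=\max_{a\in x}p_a$. Note that $1\le\int F_x\le n$.

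Let $r=\dist_H(x,x')$, and for each $a\in x$ choose $a'\in x'$ within distance $r$. For $\alpha\ge1$,
\[\int F_x^\alpha F_{x'}^{1-\alpha}\le\sum_{a\in x}\int p_a^\alpha p_{a'}^{1-\alpha}\le ne^{\alpha^2\rho_0r^2}.\]
The same holds with $x$ and $x'$ exchanged. By Lemma~\ref{lem:env}, each sample is $O(\rho_0L)$-CGP, and additivity gives the privacy bound.

Put $\beta_0=(\beta/n)^C$. A sample falls in the $\tau$-ball around any given $f(a)$, $a\in x$, with probability at least $1/(2n)$. It falls outside all these balls with probability at most $n\beta_0$. The failure probability is thus at most $ne^{-m/(2n)}+mn\beta_0\le\beta$.
\end{proof}

\subsection{Stable Clocks}

To release a path, we must also put the samples in order.

\begin{definition}[Stable clock]
A \textit{clock} on a class of paths assigns to each $x:T\to U$ a nondecreasing function $\phi_x:T\to[0,\infty)$ that starts at $0$, such that $\phi_{x\circ\pi}=\phi_x\circ\pi$ for every reparametrization. Write $\phi_x(s,t)=\phi_x(t)-\phi_x(s)$, and let $\ell_x$ be the final value of $\phi_x$. The clock is \textit{$\Lambda$-stable} if for all $x,x'$ with a common domain and all $s\le t$,
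\[1+\phi_x(s,t)\le e^{\Lambda\dist_\infty(x,x')}\big(1+\phi_{x'}(s,t)\big).\]
\end{definition}

An average of $\Lambda$-stable clocks is $\Lambda$-stable. Multiplying a $\Lambda$-stable clock by $B\ge1$ gives a $B\Lambda$-stable clock, because the derivative of $\log(1+Bz)$ with respect to $\log(1+z)$ is at most $B$.

All our clocks come from a one-dimensional one. A \textit{signal} is a path $g$ in $[-1,1]$. Let $\osc(g)$ be the largest number of intervals $[s,t]$ with disjoint interiors and $|g(t)-g(s)|\ge1/2$.

\begin{lemma}\label{lem:signal}
Let $N\ge1$ and $\lambda=2\log(4(1+N))$. On the signals with $\osc(g)\le N$ there is a $2\lambda$-stable clock such that:
\begin{enumerate}
\item if $g$ takes both values $1$ and $-1$ on $[s,t]$, then $\phi_g(s,t)\ge1/2$;
\item $\ell_g\le2(1+\osc(g))$;
\item $\phi_g$ is continuous if $g$ is a curve.
\end{enumerate}
\end{lemma}

\begin{proof}
For a level $b\in\R$ and a width $c>0$, define a switch. Set $S^g_{b,c}(t)=1$ if there is $t_0\le t$ with $g(t_0)\ge b$ and $g>b-c$ on $[t_0,t]$, and $S^g_{b,c}(t)=0$ otherwise. The switch is on when $g\ge b$, is off when $g\le b-c$, and keeps its state in between. Let $n^g_{b,c}(s,t)$ count its changes of state in $(s,t]$, and define
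\[\phi_g(s,t)=\int_{1/2}^1\lambda e^{\lambda(c-1)}Q_g(c)\,dc,\qquad Q_g(c)=\int_\R n^g_{b,c}(s,t)\,db.\]
This is additive in the interval and commutes with reparametrization, so it defines a clock. The weight $\lambda e^{\lambda(c-1)}$ has total mass between $1/2$ and $1$.

If $g$ takes both values $\pm1$ on $[s,t]$, every switch with $b\in[0,1]$ and $c\le1$ changes state. This gives (1). Only switches with $b\in(-1,1]$ ever change, and $g$ moves by at least $c\ge1/2$ between consecutive changes. So $Q_g(c)\le2(1+\osc(g))$, which gives (2). For continuous $g$, a switch can change at time $t$ only if $g(t)\in\{b,b-c\}$. This is a null set of pairs $(b,c)$, so dominated convergence gives (3).

For stability, let $r=\dist_\infty(g,g')$ and $c\ge1/2+2r$. We compare $S=S^g_{b,c}$ with the narrower switch $S'=S^{g'}_{b-r,\,c-2r}$. If $g(t)\ge b$, both are on at time $t$. If $g(t)\le b-c$, both are off. So they agree whenever $S$ changes state, and
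\[n^g_{b,c}(s,t)\le n^{g'}_{b-r,\,c-2r}(s,t)+\mathbf 1[S(s)\ne S'(s)].\]
By the definition, both $S$ and $S'$ lie between $S^g_{b+2r,c}$ and $S^g_{b-2r,c}$. Moreover, $S^g_{b,c}(s)$ is a nonincreasing $\{0,1\}$-valued function of $b$. Hence the indicator is nonzero only on a set of $b$ of measure at most $4r$, however long the history before $s$ is. We obtain $Q_g(c)\le Q_{g'}(c-2r)+4r$.

For $c<1/2+2r$, we use $Q_g(c)\le2(1+N)$. Integrating over $c$,
\[\phi_g(s,t)\le e^{2\lambda r}\phi_{g'}(s,t)+4r+2(1+N)e^{-\lambda/2}(e^{2\lambda r}-1).\]
The last term equals $(e^{2\lambda r}-1)/2$. Since $\lambda\ge4$, also $4r\le(e^{2\lambda r}-1)/2$. Adding $1$ to both sides completes the proof.
\end{proof}

Stability implies that the clocks of nearby paths agree after a gentle monotone warp.

\begin{lemma}\label{lem:warp}
Let the clock be $\Lambda$-stable, let $x,x'$ have a common domain $T$, and let $\eta=\Lambda\dist_\infty(x,x')$. There is an increasing piecewise linear bijection $\psi:[0,1+\ell_x]\to[0,1+\ell_{x'}]$, with slopes in $[e^{-8\eta},e^{8\eta}]$, such that for all $t$ and $u$,
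\[\Big|\min\{1,|\phi_x(t)-u|\}-\min\{1,|\phi_{x'}(t)-\psi(u)|\}\Big|\le12\eta.\]
\end{lemma}

\begin{proof}
If $\eta>1/8$, take $\psi$ linear. Its slope is in $[e^{-\eta},e^\eta]$, and the inequality is trivial.

Let $\eta\le1/8$. Append to $T$ a final time at which the clocks read $1+\ell_x$ and $1+\ell_{x'}$. By stability, the increments $\Delta,\Delta'$ of the two clocks over any interval satisfy $|\Delta'-\Delta|\le2\eta(1+\Delta)$.

Choose a maximal set of times $t_j$, including the first and the appended one, whose readings $\phi_x(t_j)$ are pairwise at least $1$ apart. Let $\psi$ interpolate linearly between the values $\psi(\phi_x(t_j))=\phi_{x'}(t_j)$. Consecutive times have $\Delta\ge1$, so all slopes lie in $[1-4\eta,1+4\eta]\subseteq[e^{-8\eta},e^{8\eta}]$.

Every $t$ has some $t_j$ with $|\phi_x(t)-\phi_x(t_j)|<1$. Both $\psi(\phi_x(t))-\phi_{x'}(t_j)$ and $\phi_{x'}(t)-\phi_{x'}(t_j)$ are within $4\eta$ of $\phi_x(t)-\phi_x(t_j)$. Thus $|\psi(\phi_x(t))-\phi_{x'}(t)|\le8\eta$. Finally, by the bound on its slopes, $\psi$ changes any distance truncated at $1$ by at most $4\eta$.
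\end{proof}

\subsection{Ordered Sampling}

Algorithm~\ref{alg:sample} samples from the envelope of those densities whose clock reading is near a random value $u$. A blank symbol $\bot$ absorbs the values of $u$ that the clock jumps over.

\begin{algorithm}
\caption{Ordered Sampling}\label{alg:sample}
\begin{flushleft}
\textbf{Input}: path $x$; clock $\phi$; densities $(p_a)_{a\in U}$; $\kappa\ge1$; $m$\\
\textbf{Output}: a sequence of $m$ elements of $V\cup\{\bot\}$
\end{flushleft}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,m$}
\STATE draw $u_j$ uniformly from $[0,1+\ell_x]$
\STATE $w_t\gets\exp(-2\kappa\min\{1,|\phi_x(t)-u_j|\})$ for all $t$
\STATE draw $y_j$ proportionally to $F$, where $F(y)=\sup_tw_t\,p_{x(t)}(y)$ on $V$, and $\bot$ has mass $e^{-\kappa}$
\ENDFOR
\RETURN the $y_j$, listed by increasing $u_j$ (the $u_j$ are not released)
\end{algorithmic}
\end{algorithm}

To treat sequences and curves together, call the densities \textit{$(K,\rho_0)$-tame} on a class of paths if the following holds. Any $x,x'$ in the class, with $r=\dist_F(x,x')$, can be reparametrized so that $\dist_\infty(x,x')=r$ and
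\begin{equation}\label{eq:tame}
\int\sup_tp_{x(t)}^\alpha\,p_{x'(t)}^{1-\alpha}\le Ke^{\alpha^2\rho_0r^2}\qquad\text{for all }\alpha\ge1,
\end{equation}
and likewise with $x$ and $x'$ exchanged. Taking $x'=x$ shows that $\int\sup_tp_{x(t)}\le K$.

\begin{theorem}\label{thm:sample}
If the clock is $\Lambda$-stable and the densities are $(K,\rho_0)$-tame with $K\le e^{\kappa/2}$, then Algorithm~\ref{alg:sample} is $O\big(m(\kappa^2\Lambda^2+\kappa\rho_0)\big)$-CGP under $\dist_F$.
\end{theorem}

\begin{proof}
The output distribution is invariant under reparametrization, so we may align $x$ and $x'$ as in \eqref{eq:tame}. Put $\eta=\Lambda r$, and take $\psi$ from Lemma~\ref{lem:warp}. Let $(u,y)$ and $(u',y')$ be single samples on $x$ and $x'$. We compare $(\psi(u),y)$ with $(u',y')$.

The densities of $\psi(u)$ and $u'$ are within a factor of $e^{9\eta}$, so their divergence is $O(\alpha\eta^2)$. Now condition on a common value $\psi(u)=u'$, and let $w_t,F$ and $w'_t,F'$ be the quantities in the algorithm. By Lemma~\ref{lem:warp}, $|\log(w_t/w'_t)|\le\xi:=24\kappa\eta$. Since $F'\ge w'_tp_{x'(t)}$ and $w_t\le1$ for every $t$, we have on $V$, for $\alpha\ge1$,
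\[F^\alpha F'^{\,1-\alpha}\le\sup_t\,(w_tp_{x(t)})^\alpha(w'_tp_{x'(t)})^{1-\alpha}\le e^{\alpha\xi}\sup_tp_{x(t)}^\alpha p_{x'(t)}^{1-\alpha}.\]
Including $\bot$, the integral is at most $2Ke^{\alpha\xi+\alpha^2\rho_0r^2}$. The same holds with $F$ and $F'$ exchanged. Both have total mass at least $e^{-\kappa}$, and $\alpha\xi\le\kappa+\alpha^2\xi^2/\kappa$. So Lemma~\ref{lem:env} applies, with $4\kappa$ in place of $\kappa$ and $v^2=\xi^2/\kappa+\rho_0r^2$. The conditional divergence is $O(\alpha(\xi^2+\kappa\rho_0r^2))$.

By Lemma~\ref{lem:renyi}, the divergence between $(\psi(u_j),y_j)_{j\le m}$ and $(u'_j,y'_j)_{j\le m}$ is $O(\alpha m(\kappa^2\Lambda^2+\kappa\rho_0)r^2)$. Sort each list by its first coordinate and discard that coordinate. Because $\psi$ is increasing, this post-processing produces the algorithm's outputs on $x$ and on $x'$.
\end{proof}

The warp $\psi$ depends on the pair of inputs and appears only in the proof. The mechanism never computes an alignment.

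\begin{lemma}\label{lem:util}
In the setting of Theorem~\ref{thm:sample}, let sets $E_t\subseteq V$ satisfy $\int\sup_t\big(p_{x(t)}\mathbf 1_{V\setminus E_t}\big)\le Ke^{-2\kappa}$. With probability at least $1-3me^{-\kappa/2}$, the following hold for all $j$:
\begin{enumerate}
\item if $y_j\ne\bot$, there is a \emph{witness} $t$ with $|\phi_x(t)-u_j|<1$ and $y_j\in E_t$;
\item if $u_j$ is within $1/4$ of some $\phi_x(t)$, then $y_j\ne\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y$ has no witness, then every $t$ has $w_t=e^{-2\kappa}$ or $y\notin E_t$. Such $y$ have $F$-mass at most $2Ke^{-2\kappa}$, out of a total of at least $e^{-\kappa}$. So (1) fails for a given $j$ with probability at most $2e^{-\kappa/2}$. Under the condition in (2), some $w_t\ge e^{-\kappa/2}$, so $\bot$ has probability at most $e^{-\kappa/2}$.
\end{proof}

\subsection{Sequences in an Arbitrary Metric Space}

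A general metric space has no coordinates to use as signals. We obtain signals from the mechanism itself.

\begin{lemma}\label{lem:black}
Under the hypotheses of Theorem~\ref{thm:main}, sequences of at most $n$ points have an $O(\sqrt{\rho_0}L^{3/2})$-stable clock with $\ell_x=O(n)$ and
\begin{equation}\label{eq:resolve}
\dist(f(x_i),f(x_j))>2\tau\quad\Longrightarrow\quad|\phi_x(i)-\phi_x(j)|\ge2.
\end{equation}
\end{lemma}

\begin{proof}
Let $(W_a)_{a\in U}$ be the centered Gaussian process with covariance $\E W_aW_{a'}=\int\sqrt{p_ap_{a'}}$. We use only its finite-dimensional marginals. It satisfies
\[\E(W_a-W_{a'})^2=2-2\int\sqrt{p_ap_{a'}}\le D_{1/2}(\mathcal M(a)\|\mathcal M(a'))\le\rho_0\dist(a,a')^2.\]
Let $g_x(i)$ be $W_{x_i}$ clipped to $[-1,1]$. Apply Lemma~\ref{lem:signal} with $N=n$, and set $\phi_x=B\,\E\phi_{g_x}$ for a constant $B\ge1$. This is a clock, and $\ell_x\le2B(n+1)$.

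Suppose $\dist(f(a),f(a'))>2\tau$. The $\tau$-balls around $f(a)$ and $f(a')$ are disjoint. Cauchy--Schwarz on the first ball and on its complement gives $\int\sqrt{p_ap_{a'}}\le2(\beta/n)^{C/2}\le1/2$. Two standard Gaussians with correlation in $[0,1/2]$ satisfy $W_a\ge1$ and $W_{a'}\le-1$ with probability at least an absolute constant $c_0>0$. By Lemma~\ref{lem:signal}(1), the choice $B=4/c_0$ gives \eqref{eq:resolve}.

For stability, let $x,x'$ have a common domain, let $r=\dist_\infty(x,x')$, and fix $s\le t$. Put
\[\Delta=\max_i|W_{x_i}-W_{x'_i}|,\qquad Y=1+\phi_{g_x}(s,t),\qquad Y'=1+\phi_{g_{x'}}(s,t).\]
Then $1\le Y\le4n$ and $Y'\ge Ye^{-2\lambda\Delta}$. Let $\E^*$ denote expectation under the measure with density $Y/\E Y$. By Jensen's inequality, $\E Y'\ge\E Y\cdot e^{-2\lambda\E^*\Delta}$.

There are at most $2n$ distinct pairs $(x_i,x'_i)$. So for every $\theta>0$,
\[e^{\theta\E^*\Delta}\le4n\,\E e^{\theta\Delta}\le16n^2e^{\theta^2\rho_0r^2/2}.\]
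Optimizing over $\theta$ gives $\E^*\Delta\le2r\sqrt{\rho_0\log(4n)}$. As $\lambda=O(L)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Run Algorithm~\ref{alg:sample} with this clock and delete the blanks. (If nothing remains, output a fixed point.) Take $m=\Theta(nL)$ large enough that, with probability $1-\beta/2$, each interval $[\phi_x(i),\phi_x(i)+1/4]$ contains some $u_j$. Then take $\kappa=\Theta(L)$ with $2n\le e^{\kappa/2}$ and $3me^{-\kappa/2}\le\beta/2$. Finally, take $C$ with $(\beta/n)^C\le e^{-2\kappa}$.

An alignment has at most $2n$ distinct pairs, so bounding the supremum in \eqref{eq:tame} by a sum shows that the densities are $(2n,\rho_0)$-tame. Theorem~\ref{thm:sample} gives $O(n\rho_0L^6)$-CGP.

Apply Lemma~\ref{lem:util}, with $E_i$ the $\tau$-ball around $f(x_i)$. Renumber the non-blank samples in output order. With probability $1-\beta$, the nondecreasing sequences $(\phi_x(i))_i$ and $(u_j)_j$ are within Hausdorff distance $1$.

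They are then also within Fr\'echet distance $1$. Indeed, their first terms are within $1$. From a matched pair, advance the sequence whose next term is smaller, or the only one that has a next term. If the new term exceeds the current term of the other sequence by more than $1$, then it is within $1$ of that sequence's next term, and we advance both.

Let $i$ be matched to $j$, and let $i'$ be a witness of $y_j$. Then $|\phi_x(i)-\phi_x(i')|<2$. By \eqref{eq:resolve}, $\dist(y_j,f(x_i))\le\tau+2\tau$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Identity Query on Sets and Sequences}

For running times, we assume exact real arithmetic with elementary functions and exact uniform and Gaussian sampling.

\begin{theorem}\label{thm:identity}
Let $n,\beta,L$ be as in Theorem~\ref{thm:main}. Sets under $\dist_H$ and sequences under $\dist_F$, with at most $n$ points in $\R^d$, have $\rho$-CGP mechanisms with error $O\big(L^3\sqrt{n(d+L)/\rho}\big)$ with probability at least $1-\beta$. They run in expected time polynomial in $n$, $d$ and $L$.
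\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:main} with failure probability $\beta/2$ and the Gaussian mechanism, taking $\rho_0=\Theta(\rho/(nL^6))$ and $\tau=\Theta(\sqrt{(d+L)/\rho_0})$. This gives the error bound.

For efficiency, we replace the expectation in Lemma~\ref{lem:black} by a finite average. Independently of the input, draw $\Theta(L)$ functions $a\mapsto2\cos(\langle z,a\rangle/\tau+\theta)$ and clip them to $[-1,1]$. Here $\theta$ is uniform in $[0,2\pi]$, and $z$ is standard Gaussian conditioned on $\|z\|\le10\sqrt d$. Each function is $O(\sqrt{\rho_0})$-Lipschitz. So for every draw, the average of their clocks from Lemma~\ref{lem:signal} is $O(\sqrt{\rho_0}L)$-stable.

Suppose $\|a-a'\|>2\tau$. Before conditioning, the phase difference is a centered Gaussian of variance at least $4$. It is within $\pi/6$ of $\pi$ modulo $2\pi$ with probability at least $\frac16(1-2\sum_{j\ge1}e^{-2j^2})>0.1$, and the conditioning removes probability at most $0.01$. Independently, the phase at $a$ is within $\pi/6$ of $0$ with probability $1/6$. So with constant probability the function equals $1$ at $a$ and $-1$ at $a'$. By a Chernoff bound, a constant multiple of the average clock satisfies \eqref{eq:resolve} on the given input with probability $1-\beta/2$. The rest of the proof of Theorem~\ref{thm:main}(2) is unchanged.

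For a signal $g$ with $n$ terms, the switch counts are constant on the $O(n^2)$ polygons cut out by the lines $b=g(i)$ and $b-c=g(i)$. The clock is therefore a sum of elementary integrals. To sample from an envelope, propose $\bot$ or an index $i$ with probability proportional to $e^{-\kappa}$ or $w_i$. Always accept $\bot$. For an index $i$, draw $y\sim p_{x_i}$ and accept if $i$ is the first maximizer of $w_ip_{x_i}(y)$. This is exact and accepts with probability at least $1/n$. Sets are handled the same way, with unit weights and no blank.
\end{proof}

\subsection{Polygonal Curves}

Let $\mathcal C_{n,R}$ be the class of polygonal curves in $\R^d$ with at most $n$ edges and length at most $R$. In this subsection, $L=\log\big(10nd(1+R\sqrt\rho)/\beta\big)$.

\begin{theorem}\label{thm:curve}
For all $0<\beta<1$, there is a $\rho$-CGP mechanism on $(\mathcal C_{n,R},\dist_F)$ whose output $y$ satisfies $\dist_F(y,x)\le L^{O(1)}\opt(x)$ with probability at least $1-\beta$, for every input $x$.
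\end{theorem}

We rescale lengths so that $\rho=1$. A long straight edge should consume few samples, so we need a clock that measures turning rather than distance. For a closed interval $I$, let $\diam(I)$ be the diameter of $x(I)$. Let $\bend(I)$ be the Fr\'echet distance from $x|_I$ to the nearest line segment, possibly a single point. Both grow with $I$, and $\bend(I)\le\diam(I)$. If $x$ moves by $r$ in $\dist_\infty$, they change by at most $2r$ and $r$, respectively.

\paragraph{A clock that counts turns.}
We measure motion relative to the distance to the nearest turn, as in a Whitney decomposition. Fix $d_0$ as in Lemma~\ref{lem:JL}, and put $A=20\pi\sqrt{d_0}$.

\begin{lemma}\label{lem:turn}
There is an absolute constant $c_1$ such that the following holds. For every $\tau\ge1$ and every $d_0\times d$ matrix $\Pi$ with entries $\pm d_0^{-1/2}$, there is a continuous $(L^{c_1}\sqrt d/\tau)$-stable clock $\phi^\tau$ on $\mathcal C_{n,R}$. If $\Pi$ is good for $x$, then:
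\begin{enumerate}
\item $\phi^\tau_x(s,t)<55$ implies $\bend([s,t])<2\tau$;
\item $\err_k(x)\le\tau/(100A)$ implies $1+\ell^\tau_x\le kL^{c_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide all lengths by $\tau$, so that $\tau=1$ and curves still have length at most $R$. Let $J=\lceil\log(2+R)\rceil$, and define
\begin{align*}
\sigma(t)&=\min\Big\{J,\ \inf_{I\ni t}\big[\log(1+\diam(I))+J\,(2-\bend(I))_+\big]\Big\},\\
\mu(t)&=\min\Big\{e^J,\ \inf\{1+\diam(I):I\ni t,\ \bend(I)>1\}\Big\}\ \ge1.
\end{align*}
An interval with $\bend(I)\le1$ contributes at least $J$ to the first infimum, so it can be ignored. Any other $I\ni t$ has $1+\diam(I)\ge\mu(t)$. Extending it to contain $t'$ does not decrease its bend, and adds at most $\diam([t,t'])$ to its diameter. Hence, for $t$ and $t'$ in either order,
\begin{equation}\label{eq:slow}
e^{\sigma(t)}\ge\mu(t),\qquad\sigma(t')\le\sigma(t)+\diam([t,t'])/\mu(t).
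\end{equation}
For $1\le i\le d_0$ and $0\le j\le J$, define the signal
\[g_{ij}(t)=\min\{1,(j+1-\sigma(t))_+\}\cdot\sin\big(Ae^{-j}(\Pi x(t))_i\big).\]
These signals commute with reparametrization. The rows of $A\Pi$ have norm $20\pi\sqrt d$. So \eqref{eq:slow} gives $|g_{ij}(t)-g_{ij}(t')|\le(1+20\pi\sqrt d)\diam([t,t'])$. Thus $g_{ij}$ is continuous, and $\osc(g_{ij})\le N$ for some $N=O(1+\sqrt dR)$ that does not depend on $x$ or $\Pi$. Apply Lemma~\ref{lem:signal} with this $N$, and set
\[\phi^\tau_x=110\sum_{i,j}\phi_{g_{ij}}.\]
Moving $x$ by $r$ changes $\sigma$ by at most $(2+J)r$, and each signal by at most $(2+J+20\pi\sqrt d)r$. There are $O(L^2)$ signals and $\lambda=O(L)$, which gives the stability bound.

For (1), suppose $\bend(I)\ge2$. Let $D=\diam(I)\ge2$ and $j=\lceil\log(1+D)\rceil\le J$. Then $\sigma\le j$ throughout $I$, so the first factor of $g_{ij}$ equals $1$ there. Also $e^j\le5D$. As $\Pi$ is good, some coordinate $(\Pi x)_i$ has range at least $D/(2\sqrt{d_0})$ on $I$. The argument of the sine then sweeps an interval of length at least $2\pi$, so $g_{ij}$ takes both values $\pm1$. By Lemma~\ref{lem:signal}(1), the clock advances by at least $55$ on $I$.

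For (2), align $x$ with a curve $P$ that has at most $k$ edges and stays within $1/(100A)$ of $x$. Consider the times spent on one edge of $P$, whose length is at most $R+1$. Let $h(t)$ be the distance from $P(t)$ to the nearer end of the edge. An interval $I\ni t$ with $\bend(I)>1$ must reach one of the ends, so $\diam(I)\ge h(t)-1/(50A)$. Hence $\mu(t)\ge(1+h(t))/2$.

Cut the edge at its midpoint and wherever $1+h$ is a power of $1+1/(100A)$. This produces $O(AJ)$ pieces. On a piece $I$, let $\mu_0$ be the minimum of $(1+h)/2$. Then $\mu\ge\mu_0\ge1/2$ on $I$, and
\[\diam(I)\le\frac{2\mu_0}{100A}+\frac2{100A}\le\frac{0.06\,\mu_0}A.\]
By \eqref{eq:slow}, $\sigma$ varies by at most $0.06/A$ on $I$. Unless $g_{ij}$ vanishes on $I$, \eqref{eq:slow} also gives $e^{j+1}\ge\mu_0$. The argument of the sine then varies by at most $2Ae^{-j}\diam(I)\le0.12e$. In both cases, $g_{ij}$ varies by less than $1/2$ on the piece. So $\osc(g_{ij})=O(kAJ)$, and Lemma~\ref{lem:signal}(2) finishes the proof.
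\end{proof}

\paragraph{Gaussian envelopes along a curve.}
A curve has infinitely many points, so we replace the union bound by a tube estimate in the manner of Hotelling \cite{Hot39}.

\begin{lemma}\label{lem:tube}
Let $\nu\ge1$ and $K=1+R+4n$. The densities $p_a=G_\nu(\cdot-a)$ are $(K,\nu^{-2})$-tame on $\mathcal C_{n,R}$. The balls $E_t$ of radius $2\nu\sqrt{d+2\kappa}$ around $x(t)$ satisfy the hypothesis of Lemma~\ref{lem:util}.
\end{lemma}

\begin{proof}
Let $z$ be a polygonal curve. Bound $\sup_tG_\nu(y-z(t))$ by its value at $t=0$ plus its total variation in $t$. The derivative of $G_\nu$ in a unit direction has $L^1$ norm at most $1/\nu$, so
\begin{equation}\label{eq:tube}
\int\sup_tG_\nu(y-z(t))\,dy\le1+\len(z)/\nu.
\end{equation}
Align $x,x'$ by Lemma~\ref{lem:AG}, and let $r=\dist_F(x,x')$. Then $x-x'$ has at most $2n$ edges, each of length at most $2r$. So $z=x'+\alpha(x-x')$ has length at most $R+4n\alpha r$. Completing the square gives
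\[p_{x(t)}(y)^\alpha p_{x'(t)}(y)^{1-\alpha}\le e^{\alpha^2r^2/(2\nu^2)}G_\nu(y-z(t)).\]
Tameness follows from \eqref{eq:tube} and $\alpha r/\nu\le e^{\alpha^2r^2/(2\nu^2)}$. Outside the ball of radius $2\nu\sqrt{d+2\kappa}$, we have $G_\nu\le2^{d/2}e^{-d-2\kappa}G_{\sqrt2\nu}\le e^{-2\kappa}G_{\sqrt2\nu}$. Applying \eqref{eq:tube} to $x$ with $\sqrt2\nu$ proves the second claim.
\end{proof}

\paragraph{The mechanism.}
Algorithm~\ref{alg:curve} finds the finest scale it can afford. It then samples at that scale and thins the samples, so that they cannot backtrack along a long edge. Let $i_{\max}$ be the least integer with $4^{i_{\max}}\ge2nL^{c_1}$. Set $q=\lceil c_2L\rceil$, $\kappa=c_3L$ and $\tau_0=L^{c_4}\sqrt d$, where $c_2,c_3,c_4$ are large constants chosen in that order. Write $\tau_i=2^i\tau_0$.

\begin{algorithm}
\caption{Private Curve (in units where $\rho=1$)}\label{alg:curve}
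\begin{flushleft}
\textbf{Input}: $x\in\mathcal C_{n,R}$; $\beta$\\
\textbf{Output}: a polygonal curve
\end{flushleft}
\begin{algorithmic}[1]
\STATE draw $\Pi$ as in Lemma~\ref{lem:JL}
\STATE $y_{\rm start}\gets x(0)+\mathcal N(0,4I_d)$, \ $y_{\rm end}\gets x(1)+\mathcal N(0,4I_d)$
\STATE $\tilde\ell_i\gets\exp\big(\log(1+\ell^{\tau_i}_x)+\mathcal N(0,1/q)\big)$ for $i=0,\dots,i_{\max}$
\STATE choose the least $i$ with $\tilde\ell_i\le4^i$; if there is none, return the segment $y_{\rm start}y_{\rm end}$
\STATE run Algorithm~\ref{alg:sample} with clock $\phi^{\tau_i}$, Gaussian densities with $\nu=\tau_i/\sqrt d$, and $m=q\lceil\tilde\ell_i\rceil$
\STATE keep every $(13q)$-th term of its output, then delete the blanks
\RETURN the polygonal curve through $y_{\rm start}$, the kept terms, and $y_{\rm end}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
\textit{Privacy.} Fix any $\Pi$. The endpoints are $1$-Lipschitz under $\dist_F$, so line 2 is $\frac14$-CGP. By stability, $\log(1+\ell_x^{\tau_i})$ is $(L^{c_1}\sqrt d/\tau_i)$-Lipschitz, so line 3 costs $O(qL^{2c_1}d/\tau_0^2)$ in total. Line 5 always has $m\le q4^i$. By Theorem~\ref{thm:sample} and Lemma~\ref{lem:tube}, it costs
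\[O\big(q4^i(\kappa^2L^{2c_1}+\kappa)\,d/\tau_i^2\big)=O\big(q\kappa^2L^{2c_1}d/\tau_0^2\big),\]
whichever $i$ is chosen. For large $c_4$, the total is at most $1$.

\textit{The chosen scale.} We use the following events: $\Pi$ is good; both endpoints are moved by $O(\sqrt{d+L})$; every $\tilde\ell_i$ is within a factor of $2$ of $1+\ell_x^{\tau_i}$; the conclusions of Lemma~\ref{lem:util} hold; and the cell counts below hold. Since $m\le8qnL^{c_1}$, each fails with probability at most $\beta/5$ for large $c_2$ and $c_3$.

By Lemma~\ref{lem:turn}(2), index $i$ passes the test in line 4 whenever $\tau_i\ge100A\err_k(x)$ and $4^i\ge2kL^{c_1}$ for some $k$. Taking $k=n$ shows that $i_{\max}$ passes. Taking the $k$ that defines $\opt(x)$ shows that the chosen scale $\tau$ is at most $L^{O(1)}\opt(x)$.

\textit{Accuracy.} Write $\phi$ and $\ell$ for the chosen clock and its final value. Divide $[0,1+\ell]$ into unit cells, the last possibly shorter. A full cell contains between $q/2$ and $3q$ of the $u_j$ in expectation. By a Chernoff bound, every cell contains at most $4q$ of them, and every full cell at least $q/4$. So the readings of consecutive kept terms are at least $2$ apart, and every interval of length $53$ in $[0,1+\ell]$ contains a kept reading. As $\phi$ is continuous, no term with $u_j\le\ell$ is blank.

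Take a witness for each kept non-blank term. Since the readings are at least $2$ apart, the witnesses are in increasing order. Add the times $0$ and $1$. The clock advances by less than $55$ between consecutive times in this list. By Lemma~\ref{lem:turn}(1), each of the resulting arcs of $x$ is within Fr\'echet distance $2\tau$ of a segment. Each output vertex is within $O(\tau\sqrt L)$ of the point of $x$ at its time, by Lemma~\ref{lem:tube} and the bound on the endpoints. So each arc is within Fr\'echet distance $4\tau+O(\tau\sqrt L)$ of the corresponding output edge. Concatenating the arcs proves the theorem.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $n\ge24$. For sets under $\dist_H$ or sequences under $\dist_F$, with $n$ points in $\R^d$, every $\rho$-CGP mechanism has error $\Omega(\sqrt{nd/\rho})$ with probability more than $1/2$ on some input. For $\varepsilon$-GP mechanisms, the bound is $\Omega(nd/\varepsilon)$.
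\item Let $x\in\mathcal C_{n,R}$ and $R'=R+25n\opt(x)$. For every $\rho$-CGP mechanism on $\mathcal C_{49n,R'}$, there is an input $x'$ with $\dist_F(x,x')\le2\opt(x)$ and $\opt(x')\le10\opt(x)$ on which the error is at least $\opt(x)/12$ with probability more than $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $Q$ inputs have pairwise distances in $[\gamma/2,2\gamma]$, and on each the error is below $\gamma/4$ with probability at least $1/2$. The open balls of radius $\gamma/4$ around them are disjoint, so one of them has probability at most $1/Q$ under the first input. Cauchy--Schwarz and the bound on $D_2$ then give $1/4\le e^{8\rho\gamma^2}/Q$. Thus
\begin{equation}\label{eq:pack}
Q\le4e^{8\rho\gamma^2}\quad\text{under CGP},\qquad\text{and similarly}\quad Q\le2e^{2\varepsilon\gamma}\quad\text{under GP}.
\end{equation}
Let $\mathcal V$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. A cap $\{u:\langle u,v\rangle>1/2\}$ occupies at most an $e^{-d/8}$ fraction of the sphere, so $|\mathcal V|\ge e^{d/8}$.

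For (1), fix centers $a_1,\dots,a_n$ that are at least $10\gamma$ apart. The inputs $(a_i+\gamma v_i)_{i\le n}$ with $v_i\in\mathcal V$ have pairwise distances in $[\gamma,2\gamma]$ under both distances, and $Q\ge e^{nd/8}$. This contradicts \eqref{eq:pack} for $\gamma^2=nd/(128\rho)$ and for $\gamma=nd/(32\varepsilon)$, respectively.

For (2), let $k=\lceil\rho\opt(x)^2/d\rceil$. Then $k\le n$, $\opt(x)\le\sqrt{kd/\rho}\le\sqrt2\opt(x)$, and $\err_k(x)\le\opt(x)$. Let $P$ attain $\err_k(x)$, take $P(0)$ as the origin, and put $\gamma=\frac13\sqrt{kd/\rho}$. For $v\in\mathcal V^{24k}$, let $x_v$ make the excursions $0\to\gamma v_j\to0$ for $j=1,\dots,24k$ and then follow $P$. It has at most $49k$ edges and length at most $R+2k\opt(x)+48k\gamma\le R'$. Also $\dist_F(x,x_v)\le2\opt(x)$ and $\opt(x_v)\le7\sqrt{kd/\rho}\le10\opt(x)$.

Any two of these curves are within $2\gamma$. Suppose $x_v$ and $x_{v'}$ are aligned at distance less than $\gamma/2$, and fix $j$. By symmetry, assume $x_v$ reaches its $j$th tip no later than $x_{v'}$ does. At each of the first $j$ tips of $x_v$, the other curve has norm above $\gamma/2$. Between them, its norm drops below $\gamma/2$. So these tips are matched to $j$ distinct excursions of $x_{v'}$, all among its first $j$. In particular, $\gamma v_j$ is within $\gamma/2$ of the segment from $0$ to $\gamma v'_j$, which forces $v_j=v'_j$.

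Distinct curves are therefore at least $\gamma/2$ apart. Since $Q\ge e^{3kd}>4e^{8\rho\gamma^2}$, the error on some $x_v$ is at least $\gamma/4\ge\opt(x)/12$ with probability more than $1/2$.
\end{proof}

\textbf{Remark}: Since $\opt(x)\le\sqrt{nd/\rho}$, passing from $\mathcal C_{n,R}$ to the class in part (2) changes the parameter $L$ of Theorem~\ref{thm:curve} by only a constant factor.

\section{Concluding Remarks}

The square-root advantage of CGP does not depend on labeled points. It holds for sets and sequences over any metric space, and for Euclidean curves it depends on the complexity of the shape rather than on the number of recorded points. We have not optimized the logarithmic factors, which are large, or tested the mechanisms on data. We also make no claim about the running time of Algorithm~\ref{alg:curve}. Our clocks use the linear order of a path, so it remains open whether alignment is equally cheap for embedded graphs and for surfaces.

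\begin{thebibliography}{BDDW08}
\bibitem[ABCP13]{ABCP13} M. Andr\'es, N. Bordenabe, K. Chatzikokolakis, and C. Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. In \textit{CCS}, 2013.
\bibitem[AG95]{AG95} H. Alt and M. Godau. Computing the Fr\'echet distance between two polygonal curves. \textit{Int. J. Comput. Geom. Appl.}, 5, 1995.
\bibitem[BCSZ18]{BCSZ18} C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem[BDDW08]{BDDW08} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. \textit{Constr. Approx.}, 28, 2008.
\bibitem[BS16]{BS16} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \textit{TCC}, 2016.
\bibitem[BSV24]{BSV24} M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.
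\bibitem[CABP13]{CABP13} K. Chatzikokolakis, M. Andr\'es, N. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In \textit{PETS}, 2013.
\bibitem[CPS14]{CPS14} K. Chatzikokolakis, C. Palamidessi, and M. Stronati. A predictive differentially-private mechanism for mobility traces. In \textit{PETS}, 2014.
\bibitem[DS17]{DS17} A. Driemel and F. Silvestri. Locality-sensitive hashing of curves. In \textit{SoCG}, 2017.
\bibitem[EM94]{EM94} T. Eiter and H. Mannila. Computing discrete Fr\'echet distance. Technical report, TU Vienna, 1994.
\bibitem[Fit26]{Fit26} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem[Hot39]{Hot39} H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. \textit{Amer. J. Math.}, 61, 1939.
\bibitem[HT10]{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. In \textit{STOC}, 2010.
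\bibitem[IRC24]{IRC24} J. Imola, A. Roy Chowdhury, and K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. In \textit{CCS}, 2024.
\bibitem[{\L}oc17]{Loc17} R. {\L}ochowski. On a generalisation of the Banach indicatrix theorem. \textit{Colloq. Math.}, 148, 2017.
\bibitem[LSY26]{LSY26} Y. Liang, T. Shu, and K. Yi. Function privatization in the local model. arXiv:2607.27164, 2026.
\bibitem[LY23]{LY23} Y. Liang and K. Yi. Concentrated geo-privacy. In \textit{CCS}, 2023. arXiv:2305.19756.
\bibitem[Pre35]{Pre35} F. Preisach. \"Uber die magnetische Nachwirkung. \textit{Z. Phys.}, 94, 1935.
\bibitem[vEH14]{vEH14} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \textit{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem[Ver18]{Ver18} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

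\end{document}
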